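\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{definition*}{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\cG}{\mathcal G}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title{\textbf{Dual Fisher Width: The Finite-Sample Error of\\ Logistic Regression on Arbitrary Designs}}
\author{Claude}
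\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Classical theory predicts that the error in logistic regression behaves like a Gaussian vector whose covariance is the inverse Fisher information. For a general fixed design, the known finite-sample forms of this prediction require the largest Fisher leverage $\xi^2$ to be of order at most $1/d$. This forces $n\gtrsim d^2$ observations in dimension $d$. The restriction is real for maximum likelihood, and it has been asked whether a bias-corrected estimator can avoid it.

We show that one can, and we determine the correct condition up to a constant: it is $\xi^2\log n\le c$. Under this condition alone, a single estimator attains the Cram\'er--Rao scale for every linear contrast. Over polynomially many contrasts, its error is their Gaussian width in the inverse Fisher metric, which is locally minimax. If $\xi^2\log n\to0$, an averaged version is asymptotically efficient. On some designs with $\xi^2\log n\le100$, every estimator loses a power of $n$.

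The estimator solves the likelihood equations with random complex weights whose mean is one and whose higher moments vanish. These weights cancel the bias at all orders simultaneously.
\end{abstract}

\section{Introduction}

\subsection{Estimation Error in the Fisher Metric}

Let $x_1,\dots,x_n$ be fixed vectors spanning $\R^d$. We observe independent labels
\[
Y_i\sim\mathrm{Bernoulli}\bigl(\sigma(x_i^\top\theta)\bigr),\qquad \sigma(z)=\frac1{1+e^{-z}} .
\]
The Fisher information and the largest Fisher leverage are
\[
G=G(\theta)=\sum_{i=1}^n\sigma'(x_i^\top\theta)\,x_ix_i^\top,
\qquad
\xi^2=\max_{i\le n}\ x_i^\top G^{-1}x_i .
\]
The Cram\'er--Rao scale of a contrast $a^\top\theta$ is $\|a\|_{G^{-1}}=(a^\top G^{-1}a)^{1/2}$. For a set of contrasts, the corresponding scale is a Gaussian width taken after Fisher rescaling, as in \citet{Ky26a}.

\begin{definition*}[Dual Fisher Width]
For a bounded set $T\subset\R^d$ and $g\sim\mathcal N(0,I_d)$, let
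\[
w^*(T;\theta)=\E\sup_{a\in T}\bigl|\langle g,G(\theta)^{-1/2}a\rangle\bigr| .
\]
\end{definition*}

How much data is needed before these scales can be attained? For least squares, $\xi\to0$ already gives asymptotic normality of every contrast \citep{Huber73}. For logistic regression on a general design, the best bound known to us is that of \citet{Jun21}. They show that the maximum likelihood estimator (MLE) has error of order $\|a\|_{G^{-1}}\sqrt{\log(N/\eta)}$, with probability $1-\eta$, provided that
\begin{equation}\label{eq:old}
\xi^2\,\bigl(d+\log(N/\eta)\bigr)\le c ,
\end{equation}
where $N$ counts the distinct design points. Since $\xi^2\ge4d/n$, this requires $n\gtrsim d^2$. \citet{Mason22} trace the $d^2$ term to the bias of the MLE, and they raise the possibility that a bias-corrected estimator brings it close to $d$.

Fisher width suggests what the right condition should be. The model is nearly linear as long as all fitted logits are close to the true ones. Condition \eqref{eq:old} ensures this through Cauchy--Schwarz, at the price $\xi\sqrt d$. A centered Gaussian error would cost only the width of the design,
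\[
w^*(\{x_1,\dots,x_n\};\theta)\le\xi\sqrt{2\log(2n)} .
\]
The difficulty is to find an estimator whose error is centered.

\subsection{Main Contributions}

\begin{itemize}
\item[(C1)] We construct a complex-weighted likelihood estimator. It uses no pilot estimate, no bound on $\theta$ and no repeated design points.

\item[(C2)] We prove that under $\xi^2\log n\le c$ its bias is exponentially small and every contrast has a Gaussian-type tail at the Cram\'er--Rao scale (Theorem~\ref{thm:main}). The constants are universal. This removes $d$ from \eqref{eq:old}. On designs with $\xi^2\asymp d/n$, the sample requirement falls from $d^2$ to $d\log d$.

\item[(C3)] We show that $w^*(T;\theta)$ is the local minimax error over polynomially large sets $T$ (Corollary~\ref{cor:width} and Theorem~\ref{thm:lower}). We also obtain efficient Wald intervals when $\xi^2\log n\to0$ (Theorem~\ref{thm:eff}).

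\item[(C4)] We prove that no estimator can weaken the condition by more than a constant factor (Theorem~\ref{thm:threshold}). When the logits have a known bound, we compute the estimator by a linearly convergent iteration (Proposition~\ref{prop:comp}).
\end{itemize}

\subsection{Related Work}

\paragraph{Fisher width.}
\citet{Ky26a} introduces Gaussian width after Fisher rescaling, proves its invariance and stability, and applies it to generalization. That paper also proposes the dual width as a tool for recovery problems, a direction continued in \citet{Ky26b}. The question about \eqref{eq:old} is not posed in \citet{Ky26a}. Widths under an inverse information matrix also govern fixed designs in linear bandits \citep{KS20,Maiti26}, where least squares has no bias.

\paragraph{Logistic regression in growing dimension.}
The condition $d^2/n\to0$ is classical for exponential families \citep{Portnoy88}. Ellipsoidal confidence sets avoid \eqref{eq:old}, but lose a factor $\sqrt d$ on a single contrast \citep{Faury20}. For Gaussian covariates the bias of the MLE is known precisely \citep{Sur19}. For pairwise comparisons, \citet{Chen23} bounds the error of the MLE by its Cram\'er--Rao scale plus a second-order term. Our results assume nothing about the design beyond its leverage.

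\paragraph{Bias reduction.}
\citet{Firth93} removes the leading bias of the MLE. For independent, identically distributed data, the jackknife reaches dimensions near $n^{2/3}$ \citep{Lin24}, and higher-order expansions go further \citep{Robins08,KL23}. These analyses use identically distributed observations, which a fixed design need not provide.

\paragraph{Ideas used in the proofs.}
Cancelling real noise with imaginary noise comes from the measurement-error literature \citep{Stefanski89,Novick02}, where the noise is Gaussian. Randomly weighted estimating equations are the basis of the generalized bootstrap \citep{CB05}. We combine the two ideas through multiplicative weights that need no knowledge of the noise law. The analysis uses Lindeberg replacement \citep{Chatterjee06} and a sampling inequality for the Huber function in the spirit of \citet{JLLS24}. The threshold example uses moment matching, as in \citet{CaiLow11}.

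\section{The Complex-Weighted Estimator}

\subsection{Fisher Geometry of the Model}

Fix $M=10^6$. The letters $c,C$ denote positive constants that depend only on $M$ and may change between lines. Put
\[
p_i=\sigma(x_i^\top\theta),\qquad v_i=p_i(1-p_i),\qquad r_i=Y_i-p_i,\qquad \eps=\xi^2 .
\]
Then $\E r_i=0$, $\E r_i^2=v_i$ and $\E|r_i|=2v_i$.

Our estimator commutes with invertible linear changes of parameter. In the analysis we may therefore rescale by $G^{-1/2}$ and assume
\begin{equation}\label{eq:white}
\sum_iv_ix_ix_i^\top=I,\qquad \max_i|x_i|^2=\eps ,
\end{equation}
where $|\cdot|$ is the Euclidean norm. For a vector $u\in\C^d$ we abbreviate $u_i=x_i^\top u$, so that $\sum_iv_i|u_i|^2=|u|^2$. We use the real inner product $\langle a,u\rangle=\Re(\bar a^\top u)$.

\medskip\noindent\textbf{Standing assumption.} We assume $n\ge2$ and $\eps\log n\le c_0$, where $c_0$ is a sufficiently small constant.

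\medskip
Taking traces in \eqref{eq:white} gives $4d\le n\eps$. Hence any fixed power of $n$, $d$ or $1/\eps$ can be absorbed into $e^{-c/\eps}$ by decreasing $c$. We do this without further comment.

For real $z$ and $p=\sigma(z)$, we have $\sigma'(z+u)/\sigma'(z)=(pe^{u/2}+(1-p)e^{-u/2})^{-2}$. It follows that
\begin{equation}\label{eq:sc}
\Bigl|\frac{\sigma'(z+u)}{\sigma'(z)}-1\Bigr|\le2|u|\qquad(u\in\C,\ |u|\le1/4).
\end{equation}
On the real line, $\log\sigma'(z)$ and $\log|Y_i-\sigma(z)|$ are $1$-Lipschitz, and $\sigma'(z)\le|Y_i-\sigma(z)|$.

We use two standard tools repeatedly. Let $\gamma_i$ be independent with $|\gamma_i|\le C$ and $\E|\gamma_i|^2\le Cv_i$. The matrix Bernstein inequality \citep[Theorem 6.1.1]{Tropp15}, applied to real and imaginary parts, gives
\begin{equation}\label{eq:bern}
\Prob\Bigl(\Bigl\|\sum_i(\gamma_i-\E\gamma_i)x_ix_i^\top\Bigr\|_{\rm op}>t\Bigr)\le4d\,e^{-ct^2/\eps}\qquad(0<t\le1).
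\end{equation}
Next, let $Z$ be a bounded function of independent coordinates. Let $Z^k$ be its value after coordinate $k$ is resampled, let $\E'$ average over the resampling, and put $V(Z)=\sum_k\E'(Z-Z^k)^2$. Then for $\lambda>0$,
\begin{equation}\label{eq:ES}
\operatorname{Var}Z\le\E V(Z),\qquad
\operatorname{Ent}(e^{\lambda Z})\le\lambda^2\,\E\bigl[e^{\lambda Z}V(Z)\bigr].
\end{equation}
These are the Efron--Stein and modified logarithmic Sobolev inequalities \citep[Chapters 3 and 6]{BLM13}.

\subsection{Weights with Vanishing Moments}

\begin{lemma}[Complex weights]\label{lem:W}
There is a complex random variable $W$ with
\[
|W|\le M,\qquad \E|W-1|\le10/M,\qquad\E|W|^2\le9,
\]
such that every $f$ that is continuous on $\{|w|\le M\}$ and holomorphic in its interior satisfies
\begin{equation}\label{eq:W}
\E f(W)=f(0)+f'(0).
\end{equation}
\end{lemma}

\begin{proof}
Let $q=8/M^2$, $\beta_1=1/M$, and $\beta_j=-(1-q)/(qM^j)$ for $j\ge2$. With probability $1-q$, set $W=1$. Otherwise set $W=Me^{\mathrm i\phi}$, where $\phi$ has density
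\[
\frac1{2\pi}\Bigl(1+2\sum_{j\ge1}\beta_j\cos j\phi\Bigr)
\]
on $[0,2\pi]$. This is a density because $2\sum_j|\beta_j|\le2/M+M/(4(M-1))<1$. We have $\E W^j=1-q+qM^j\beta_j$, which equals $1$ for $j=1$ and $0$ for $j\ge2$. This proves \eqref{eq:W} for polynomials, and the general case follows by uniform approximation. Finally, $\E|W-1|\le q(M+1)$ and $\E|W|^2\le1+qM^2$.
\end{proof}

\subsection{Certified Roots}

Draw independent copies $W_1,\dots,W_n$ of $W$, independently of the labels. Consider the equation
\begin{equation}\label{eq:root}
\sum_{i=1}^nW_i\,x_i\bigl(Y_i-\sigma(x_i^\top\vartheta)\bigr)=0,\qquad\vartheta\in\C^d .
\end{equation}
It may have several solutions. We select one by a test that involves only the data and the weights. Let $H(t)=\min(|t|,|t|^2)$.

\begin{definition}[Certified root]\label{def:est}
A solution $\vartheta$ of \eqref{eq:root} is \emph{certified} if $|\Im\vartheta_i|\le1/4$ for all $i$ and, for all $u\in\C^d$,
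\begin{equation}\label{eq:cert}
\sum_i|W_i-1|\,\bigl|Y_i-\sigma(\Re\vartheta_i)\bigr|\,H(u_i)\le\frac1{40}\sum_i\sigma'(\Re\vartheta_i)\,H(u_i).
\end{equation}
We set $\widehat\theta=\Re\vartheta$ if a certified root $\vartheta$ exists, and $\widehat\theta=0$ otherwise.
\end{definition}

\begin{proposition}[Uniqueness]\label{prop:unique}
There is at most one certified root.
\end{proposition}

\begin{proof}
Let $\vartheta,\vartheta'$ be certified. Put $u=\vartheta-\vartheta'$, $s_i=\Re\vartheta_i$, $s_i'=\Re\vartheta_i'$, and
\[
D_i=\bigl(\sigma(\vartheta_i)-\sigma(\vartheta_i')\bigr)\overline{u_i}=|u_i|^2\int_0^1\sigma'(\vartheta_i'+tu_i)\,dt .
\]
By \eqref{eq:sc}, on the strip $|\Im z|\le1/4$ we have $\Re\sigma'(z)\ge\frac12\sigma'(\Re z)$ and $|\sigma'(z)|\le\frac32\sigma'(\Re z)$. Also $\int_0^1e^{-t|u_i|}dt\ge(1-e^{-1})/\max(1,|u_i|)$. Applying the Lipschitz property of $\log\sigma'$ from each endpoint and averaging gives
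\[
\Re D_i\ge\tfrac17\bigl(\sigma'(s_i)+\sigma'(s_i')\bigr)H(u_i).
\]
We also have
\[
|D_i|\le5\bigl(|Y_i-\sigma(s_i)|+|Y_i-\sigma(s_i')|\bigr)H(u_i).
\]
For $|u_i|\le1$, this follows from $|D_i|\le\frac32e\,\sigma'(s_i)|u_i|^2$. For $|u_i|>1$, it follows from $|Y_i-\sigma(\vartheta_i)|\le2|Y_i-\sigma(s_i)|$ and the same bound for $\vartheta'$.

Subtracting the two copies of \eqref{eq:root} gives $\sum_iW_iD_i=0$. By \eqref{eq:cert},
\[
0\ge\sum_i\Re D_i-\sum_i|W_i-1||D_i|\ge\Bigl(\frac17-\frac18\Bigr)\sum_i\bigl(\sigma'(s_i)+\sigma'(s_i')\bigr)H(u_i).
\]
Thus every $u_i$ vanishes. The design spans $\R^d$, so $u=0$.
\end{proof}

\begin{example}[A single intercept]
If $d=1$ and all $x_i=1$, then \eqref{eq:root} reads $\sigma(\vartheta)=\sum_iW_iY_i/\sum_iW_i$. The leading bias of the ordinary MLE comes from $\E(\sum_ir_i)^2=nv_1$. Its weighted counterpart is $\E(\sum_iW_ir_i)^2=nv_1\E W^2=0$. The next section shows that this cancellation persists at every order and for every design.
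\end{example}

\section{Structural Properties}

We analyze \eqref{eq:root} through a truncated equation centered at the true parameter. The truncation is used only in the proofs.

\subsection{A Truncated Equation}

Let $\rho=1/(32M)$. Fix a smooth $1$-Lipschitz map $\pi:\C\to\C$ with bounded second derivatives, such that $\pi(z)=z$ for $|z|\le\rho$ and $|\pi|\le2\rho$. A radial map with a concave, eventually constant profile has these properties. Put
\[
R_i(z)=\sigma(x_i^\top\theta+z)-p_i-v_iz .
\]
By \eqref{eq:sc} and Cauchy's estimate, $|R_i'(z)|\le2v_i|z|$ and $|R_i''(z)|\le Cv_i$ for $|z|\le2\rho$.

A \emph{configuration} is a list $\omega=(w_i,t_i)_{i\le n}$ with $w_i\in\C$, $|w_i|\le M$ and $t_i\in[-1,1]$. Define
\[
e_i(z)=w_it_i-(w_i-1)v_i\pi(z)-w_iR_i(\pi(z)),
\]
and consider
\begin{equation}\label{eq:fix}
\delta=\sum_ix_i\,e_i(\delta_i),\qquad\delta\in\C^d .
\end{equation}
If $\max_i|\delta_i|\le\rho$, then by \eqref{eq:white} this equation is equivalent to
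\begin{equation}\label{eq:untrunc}
\sum_iw_ix_i\bigl(p_i+t_i-\sigma(x_i^\top\theta+\delta_i)\bigr)=0 .
\end{equation}
For $\omega=(W_i,r_i)_i$, this is \eqref{eq:root} with $\vartheta=\theta+\delta$.

As a map of $\R^2$, $e_i$ satisfies
\begin{equation}\label{eq:e}
|e_i|\le C(|t_i|+v_i),\qquad
\|De_i\|\le v_i\bigl(|w_i-1|+\tfrac18\bigr),\qquad
\|D^2e_i\|\le Cv_i .
\end{equation}
For $s=1,2$, let $\cG_s$ be the set of configurations with
\[
\sum_i|w_i-1|v_ix_ix_i^\top\preceq\frac s8I,\qquad\sum_i|t_i|x_ix_i^\top\preceq3sI .
\]

\begin{lemma}[Contraction]\label{lem:contr}
For $\omega\in\cG_2$, the right side of \eqref{eq:fix} is $\frac12$-Lipschitz in $\delta$. Its unique fixed point $\delta(\omega)$ satisfies $|\delta(\omega)|\le Cn$. If $\omega\in\cG_1$ and $\omega'$ differs from $\omega$ in one pair $(w_k,t_k)$, then $\omega'\in\cG_2$ and $|\delta(\omega')-\delta(\omega)|\le C\sqrt\eps$.
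\end{lemma}

\begin{proof}
Let $\ell_i=v_i(|w_i-1|+\frac18)$. On $\cG_2$ we have $\sum_i\ell_ix_ix_i^\top\preceq\frac12I$. Hence $\sum_i\ell_i|a_i||u_i|\le\frac12|a||u|$ for all $a,u$, which gives the Lipschitz bound. The bound on $|\delta|$ follows from \eqref{eq:fix} and \eqref{eq:e}.

Changing one pair changes the two matrices by at most $C\eps$ in norm, so $\omega'\in\cG_2$. Let $e_k^{\rm new}$ be the new $k$th function, and put $\delta=\delta(\omega)$ and $\Delta=\delta(\omega')-\delta$. Then
\begin{equation}\label{eq:diff}
\Delta=x_kb_k+\sum_jx_j\bigl(e_j(\delta_j+\Delta_j)-e_j(\delta_j)\bigr),
\qquad b_k=(e_k^{\rm new}-e_k)(\delta_k+\Delta_k).
\end{equation}
Thus $|\Delta|\le2|b_k|\sqrt\eps\le C\sqrt\eps$.
\end{proof}

Set $\delta(\omega)=0$ outside $\cG_2$. For $0\le m\le n$, define the hybrid configuration
\[
\omega^{(m)}=\bigl(W_i,\ r_i\mathbf 1\{i\le m\}\bigr)_{i\le n},\qquad\delta^{(m)}=\delta(\omega^{(m)}).
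\]
In $\omega^{(m)}$, the labels after the $m$th are replaced by their means. In particular $\delta^{(0)}=0$, whatever the weights are. The two matrices defining $\cG_1$ have expectations at most $(10/M)I$ and $2I$. By \eqref{eq:bern},
\begin{equation}\label{eq:good}
\Prob(\omega^{(m)}\notin\cG_1)\le e^{-c_1/\eps}
\end{equation}
for a constant $c_1>0$ and all $m$.

\subsection{Stability under Resampling}

Fix $m$ and a realization $\omega\in\cG_1$ of $\omega^{(m)}$. Let $\Delta^k$ be the change in $\delta$ when the $k$th pair is resampled. Let $\cD$ be the real derivative of the right side of \eqref{eq:fix} at $\delta(\omega)$, so that $\|\cD\|_{\rm op}\le\frac12$.

\begin{lemma}[Resampling stability]\label{lem:stab}
Let $a\in\C^d$ be a unit vector and put $h=(I-\cD^*)^{-1}a$. Then
\[
\langle a,\Delta^k\rangle=\langle h,x_kb_k\rangle+q_k,
\qquad\sum_k\E'q_k^2\le C\eps^2,
\qquad\sum_k\E'\langle a,\Delta^k\rangle^2\le C .
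\]
\end{lemma}

\begin{proof}
Expand \eqref{eq:diff} to second order, using \eqref{eq:e}. This gives the stated decomposition with
\[
|q_k|\le C\sum_jv_j|h_j|\,|\Delta_j^k|^2 .
\]
We have $|h|\le2$ and $\E'|b_k|^2\le C(|t_k|+v_k)$. Since $\omega\in\cG_1$, every $u\in\C^d$ satisfies
\begin{equation}\label{eq:lin}
\sum_k\E'\langle u,x_kb_k\rangle^2\le C\sum_k(|t_k|+v_k)|u_k|^2\le C|u|^2 .
\end{equation}
Let $\Lambda<\infty$ be the supremum of $\sum_k\E'\langle a,\Delta^k\rangle^2$ over unit vectors $a$. Testing against $x_j$ and $\mathrm ix_j$ shows that $\sum_k\E'|\Delta_j^k|^2\le2\eps\Lambda$ for each $j$. By Cauchy--Schwarz and Lemma~\ref{lem:contr},
\[
q_k^2\le C|\Delta^k|^2\sum_jv_j|h_j|^2|\Delta_j^k|^2\le C\eps\sum_jv_j|h_j|^2|\Delta^k_j|^2 .
\]
Summing over $k$ gives $\sum_k\E'q_k^2\le C\eps^2\Lambda$. With \eqref{eq:lin}, we obtain $\Lambda\le C+C\eps^2\Lambda$. Since $\eps$ is small, $\Lambda\le C$, and both bounds follow.
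\end{proof}

\begin{lemma}[Concentration]\label{lem:conc}
For every $m$ and every unit vector $a\in\C^d$, the variable $F=\langle a,\delta^{(m)}\rangle$ satisfies
\[
\operatorname{Var}F\le C,\qquad
\Prob(|F-\E F|\ge t)\le C\exp\bigl(-c\min(t^2,1/\eps)\bigr)\quad(t\ge0).
\]
\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:contr} and~\ref{lem:stab}, $V(F)\le C$ on $\cG_1$ and $V(F)\le Cn^3$ everywhere. The variance bound follows from \eqref{eq:ES} and \eqref{eq:good}.

Let $Z$ be $F-\E F$ clipped to $[-\eps^{-1/2},\eps^{-1/2}]$. Then $|\E Z|\le C$. Also $V(Z)\le C$ on $\cG_1$, and $V(Z)\le4n/\eps$ everywhere. For $0<\lambda\le c_1/(4\sqrt\eps)$ we have $\lambda|Z|\le c_1/(4\eps)$. Therefore
\[
\E[e^{\lambda Z}V(Z)]\le\Bigl(C+\frac{4n}\eps e^{-c_1/(2\eps)}\Bigr)\E e^{\lambda Z}\le C\,\E e^{\lambda Z}.
\]
By \eqref{eq:ES}, the derivative of $\lambda^{-1}\log\E e^{\lambda Z}$ is at most $C$ on this range. Integrating gives $\log\E e^{\lambda(Z-\E Z)}\le C\lambda^2$. The same holds for $-Z$. Chernoff's bound proves the claim for $t\le\eps^{-1/2}$, where clipping does not change the event. Larger $t$ follow by monotonicity.
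\end{proof}

\subsection{Cancellation of the Bias}

Concentration does not locate the mean. We now show that the mean barely moves when a mean label is replaced by a real one. This step needs the fixed point to lie in the holomorphic region, which in turn needs the mean to be small. We therefore prove the two statements together.

\begin{proposition}[Bias cancellation]\label{prop:bias}
For $0\le m\le n$,
\[
|\E\delta^{(m)}|\le e^{-c/\eps},\qquad
\Prob\Bigl(\omega^{(m)}\in\cG_1,\ \max_j|\delta_j^{(m)}|\le\rho/2\Bigr)\ge1-e^{-c/\eps}.
\]
\end{proposition}

\begin{proof}
Call the displayed event $\mathcal B_m$. The argument has three steps.

\medskip\noindent\textbf{Step 1: A small mean gives localization.}
Suppose $|\E\delta^{(m)}|\le1$. Then $|\E\delta_j^{(m)}|\le\sqrt\eps\le\rho/4$ for every $j$. Apply Lemma~\ref{lem:conc} to the real and imaginary parts of each $\delta_j^{(m)}$, with $t=\rho/(8\sqrt\eps)$. A union bound and \eqref{eq:good} give
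\begin{equation}\label{eq:loc}
\Prob(\mathcal B_m^c)\le e^{-c_2/\eps},
\end{equation}
where $c_2>0$ does not depend on $m$.

\medskip\noindent\textbf{Step 2: Replacing one label.}
Let $m<n$ and $k=m+1$. Let $f(w,t)$ be the value of $\delta$ when the $k$th pair of $\omega^{(m)}$ is replaced by $(w,t)$. Thus
\[
\delta^{(m)}=f(W_k,0),\qquad\delta^{(m+1)}=f(W_k,r_k).
\]
Let $\mathcal B'$ be the event that, for all $|w|\le M$ and $|t|\le1$, the modified configuration lies in $\cG_2$ and $\max_j|x_j^\top f(w,t)|<\rho$. This event does not depend on $(W_k,r_k)$. It contains $\mathcal B_m$, because by Lemma~\ref{lem:contr} a replacement moves each $\delta_j$ by at most $C\eps$.

Condition on the pairs other than the $k$th, and suppose $\mathcal B'$ holds. Near each solution, \eqref{eq:fix} is holomorphic in $(\delta,w)$, and $I-\cD$ is invertible. By the implicit function theorem and uniqueness, $w\mapsto f(w,t)$ is continuous on the closed disc and holomorphic inside it.

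At $w=0$ the equation does not involve $t$, so $f(0,t)=f_0$ is independent of $t$. Differentiating \eqref{eq:untrunc} at $w=0$ gives
\[
\partial_wf(0,t)=A^{-1}x_k\bigl(p_k+t-\sigma(x_k^\top(\theta+f_0))\bigr),
\qquad
A=\sum_{j\ne k}W_j\,\sigma'\bigl(x_j^\top(\theta+f_0)\bigr)x_jx_j^\top .
\]
Here $A=I-\cD$ at $w=0$, so $A$ is invertible. By \eqref{eq:W}, $\E_Wf(W,t)=f_0+\partial_wf(0,t)$ is an affine function of $t$. Since $r_k$ is centered and independent of $W_k$, the variables $f(W_k,r_k)$ and $f(W_k,0)$ have the same conditional mean. Only the complement of $\mathcal B'$ contributes to the difference of the means, and so
\begin{equation}\label{eq:swap}
|\E\delta^{(m+1)}-\E\delta^{(m)}|\le Cn\,\Prob(\mathcal B_m^c).
\end{equation}

\medskip\noindent\textbf{Step 3: Induction.}
We have $\delta^{(0)}=0$. If the means up to index $m$ have norm at most $1$, then \eqref{eq:loc} and \eqref{eq:swap} give
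\[
|\E\delta^{(m+1)}|\le Cn^2e^{-c_2/\eps}\le e^{-c_2/(2\eps)}\le1 .
\]
This closes the induction, and \eqref{eq:loc} then holds for every $m$.
\end{proof}

It remains to know that this local root is the one selected by Definition~\ref{def:est}.

\begin{lemma}[Sampling the Huber function]\label{lem:huber}
Let $\alpha_i=|W_i-1||r_i|$. With probability at least $1-e^{-c/\eps}$,
\[
\sum_i\alpha_ix_ix_i^\top\preceq\frac{21}MI
\qquad\text{and}\qquad
\sum_i\alpha_iH(u_i)\le\frac{6000}M\sum_iv_iH(u_i)\quad\text{for all }u\in\C^d .
\]
\end{lemma}

The proof is in Appendix~\ref{app:cert}.

\section{Estimation Bound}

\subsection{Main Theorem}

The statements in this section are in the original coordinates.

\begin{theorem}[Cram\'er--Rao scale under logarithmic leverage]\label{thm:main}
There are universal constants $c_0,c,C>0$ with the following property. For every design and every $\theta$ with $\xi^2\log n\le c_0$, the estimator of Definition~\ref{def:est} satisfies
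\begin{equation}\label{eq:tail}
\Prob\bigl(|a^\top(\widehat\theta-\theta)|>t\,\|a\|_{G^{-1}}\bigr)\le C\exp\bigl(-c\min(t^2,\xi^{-2})\bigr)
\end{equation}
for all $a\in\R^d$ and $t\ge0$. Moreover, there is an event $\cA$ of probability at least $1-e^{-c/\xi^2}$ such that
\[
\bigl|G^{1/2}\,\E[(\widehat\theta-\theta)\mathbf 1_\cA]\bigr|\le e^{-c/\xi^2},
\qquad
\E\bigl[(\widehat\theta-\theta)(\widehat\theta-\theta)^\top\mathbf 1_\cA\bigr]\preceq CG^{-1}.
\]
\end{theorem}

\begin{proof}
Assume \eqref{eq:white} and write $\delta=\delta^{(n)}$. Let $\cA$ be the intersection of $\mathcal B_n$ with the event of Lemma~\ref{lem:huber}. On $\cA$ we have $\max_i|\delta_i|\le\rho$, so $\vartheta=\theta+\delta$ solves \eqref{eq:root} and $|\Im\vartheta_i|\le1/4$. Furthermore,
\[
\sigma'(\Re\vartheta_i)\ge e^{-\rho}v_i,\qquad|Y_i-\sigma(\Re\vartheta_i)|\le e^\rho|r_i| .
\]
Since $6000e^{2\rho}/M<1/40$, Lemma~\ref{lem:huber} gives \eqref{eq:cert}. By Proposition~\ref{prop:unique},
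\[
\widehat\theta-\theta=\Re\delta\qquad\text{on }\cA .
\]
Lemma~\ref{lem:conc} and Proposition~\ref{prop:bias} now give \eqref{eq:tail} and the second-moment bound. The bias is at most $|\E\delta|+Cn\,\Prob(\cA^c)$.
\end{proof}

\begin{remark}[Interpretation]
If $\xi^2\log(n/\eta)\le c$, then with probability $1-\eta$ the error on a given contrast is at most $C\|a\|_{G^{-1}}\sqrt{\log(2/\eta)}$. Compared with \eqref{eq:old}, the dimension has disappeared, although our logarithm counts all observations rather than the distinct ones. The second-moment bound also gives the rate $\operatorname{Tr}(QG^{-1})$, on $\cA$, for every quadratic loss with matrix $Q\succeq0$.
\end{remark}

\subsection{Fisher Width of a Set of Contrasts}

\begin{corollary}[Width bound]\label{cor:width}
Let $T\subset\R^d$ be finite and nonempty, and let $\eta\in(0,1)$. If $\xi^2\log(n|T|/\eta)\le c$, then with probability at least $1-\eta$,
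\[
\max_{a\in T}|a^\top(\widehat\theta-\theta)|\le C\Bigl(w^*(T;\theta)+\max_{a\in T}\|a\|_{G^{-1}}\sqrt{\log(2/\eta)}\Bigr).
\]
\end{corollary}

\begin{proof}
Assume \eqref{eq:white} and adjoin $0$ to $T$. The majorizing measure theorem \citep{Talagrand14} provides sets $T_j\subset T$ with $|T_j|\le2^{2^j}$ and
\[
\max_{a\in T}\sum_{j\ge0}2^{j/2}\operatorname{dist}(a,T_j)\le Cw^*(T;\theta).
\]
Let $j_0\ge0$ be the least integer with $2^{j_0}\ge\log(2/\eta)$. Let $J\ge j_0$ be the least integer with $2^{2^J}\ge|T|$, and take $T_J=T$. For $j_0\le j\le J$, let $a^j$ be a point of $T_j$ nearest to $a$, and put $a^{j_0-1}=0$.

There are at most $2^{2^{j+1}}$ links $a^j-a^{j-1}$ at level $j$. Apply \eqref{eq:tail} to each of them with $t=K2^{j/2}$, where $K$ is a large constant. The hypothesis ensures $t^2\le\xi^{-2}$, so the total failure probability is at most $e^{-2^{j_0}}\le\eta$. Otherwise the error on each $a\in T$ is at most $K\sum_j2^{j/2}|a^j-a^{j-1}|$, which gives the stated bound.
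\end{proof}

\subsection{Asymptotic Efficiency}

The weights inflate the variance by a constant factor, which averaging removes. Let $\bar\theta$ be the average of $B\le n$ copies of $\widehat\theta$, computed from the same labels with independent weights.

\begin{theorem}[Efficiency]\label{thm:eff}
Consider any sequence of designs, parameters and contrasts $a\ne0$ with $\xi^2\log n\to0$. If $B\to\infty$, then
\[
\frac{a^\top(\bar\theta-\theta)}{\|a\|_{G(\bar\theta)^{-1}}}\ \xrightarrow{\ d\ }\ \mathcal N(0,1).
\]
\end{theorem}

\begin{proof}
Assume \eqref{eq:white} and $|a|=1$. Put $\gamma=\sqrt{\eps\log n}$, $\delta=\delta^{(n)}$ and
\[
Z=\Bigl\langle a,\ \delta-\sum_iW_ir_ix_i\Bigr\rangle .
\]
By Lemma~\ref{lem:conc}, Proposition~\ref{prop:bias} and \eqref{eq:bern}, with probability at least $1-Cn^{-10}$ the event $\mathcal B_n$ holds and
\[
\max_j|\delta_j|\le C\gamma,\qquad\Bigl\|\sum_j(W_j-1)v_jx_jx_j^\top\Bigr\|_{\rm op}\le C\gamma .
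\]
On this event, $\cD=-\sum_j\bigl((W_j-1)v_j+W_jR_j'(\delta_j)\bigr)x_jx_j^\top$ has norm at most $C\gamma$. Hence $|h-a|\le C\gamma$ in Lemma~\ref{lem:stab}.

Let $b_k^0$ be the change in $W_kr_k$ under resampling. The definition of $e_k$ gives $|b_k-b_k^0|\le Cv_k(|\delta_k|+\eps)\le Cv_k\gamma$, and
\[
Z^k-Z=\langle h-a,x_kb_k\rangle+\langle a,x_k(b_k-b_k^0)\rangle+q_k .
\]
By \eqref{eq:lin} and Lemma~\ref{lem:stab}, $V(Z)\le C\gamma^2$ on this event. Elsewhere $V(Z)\le Cn^3$. Since $|\E Z|\le e^{-c/\eps}$, inequality \eqref{eq:ES} gives $\E Z^2\le C\gamma^2$.

With probability tending to one, $\cA$ holds for all $B$ draws. In that case
\[
a^\top(\bar\theta-\theta)=\sum_ia_ir_i+\sum_ia_ir_i(\Re\widetilde W_i-1)+\widetilde Z,
\]
where tildes denote averages over the draws. The last two terms have second moments at most $9/B$ and $C\gamma^2$. The first term has variance one and summands bounded by $\xi$, so it is asymptotically standard normal.

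Finally, a union bound over the draws gives $\max_i|x_i^\top(\bar\theta-\theta)|\le C\gamma$ with probability tending to one. Then $e^{-C\gamma}G\preceq G(\bar\theta)\preceq e^{C\gamma}G$, and the claim follows.
\end{proof}

\subsection{Tightness}

Both the rate and the condition are optimal up to constants. The proofs are in Appendix~\ref{app:tight}.

\begin{theorem}[The width is necessary]\label{thm:lower}
Suppose $\xi^2\log n\le c_0$, and let $\mathcal U=\{\theta':\max_i|x_i^\top(\theta'-\theta)|\le1\}$. For every bounded $T\subset\R^d$ and every estimator $\widetilde\theta$,
\[
\sup_{\theta'\in\mathcal U}\Prob_{\theta'}\Bigl(\sup_{a\in T}|a^\top(\widetilde\theta-\theta')|\ge c\,w^*(T;\theta)\Bigr)\ge\frac1{12}.
\]
\end{theorem}

On $\mathcal U$ we have $e^{-1}G\preceq G(\theta')\preceq eG$. By the spectral comparison for Fisher width \citep{Ky26a}, $w^*(T;\theta')$ and $w^*(T;\theta)$ differ by a factor of at most $\sqrt e$. Also $\max_{a\in T}\|a\|_{G^{-1}}\le\sqrt{\pi/2}\,w^*(T;\theta)$. Thus, at a fixed confidence level, Corollary~\ref{cor:width} matches Theorem~\ref{thm:lower} uniformly over $\mathcal U$.

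\begin{theorem}[The logarithm is necessary]\label{thm:threshold}
For every sufficiently large $d$, there are a design and a contrast $a$ such that every $\theta\in[0,1]^d$ satisfies
\[
\xi^2\log n\le100,\qquad\|a\|_{G^{-1}}\le\sqrt{6/n},
\]
and yet every estimator satisfies
\[
\sup_{\theta\in[0,1]^d}\Prob_\theta\bigl(|a^\top(\widetilde\theta-\theta)|\ge\tfrac14n^{-1/4}\bigr)\ge\frac13 .
\]
\end{theorem}

\section{Computation of the Estimator}

We do not know how to test \eqref{eq:cert} efficiently in general. With a known bound on the logits, the test is unnecessary.

Suppose $\max_i|x_i^\top\theta|\le b$, and take $M=10^6e^{2b}$. All preceding proofs remain valid, with constants depending on $b$. Let $P$ be the projection of $\C$ onto the rectangle $|\Re z|\le b+1$, $|\Im z|\le1/4$. Put
\[
S(z)=\sigma(Pz)+z-Pz,\qquad\Gamma=\sum_ix_ix_i^\top,\qquad\mu=e^{-b}/50 .
\]

\begin{proposition}[Linear convergence]\label{prop:comp}
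On the event $\cA$, the iteration
\[
\vartheta\ \longleftarrow\ \vartheta+\frac\mu9\,\Gamma^{-1}\sum_iW_ix_i\bigl(Y_i-S(x_i^\top\vartheta)\bigr)
\]
converges to the certified root from every starting point. Each step contracts the $\Gamma$-norm of the error by the factor $(1-\mu^2/9)^{1/2}$.
\end{proposition}

\begin{proof}
On the rectangle, write $\sigma'=\alpha+\mathrm i\beta$. By \eqref{eq:sc}, $|\beta|\le\alpha$ and $e^{-b-1}/8\le\alpha\le3/8$. Almost everywhere, each column of the real Jacobian of $S$ is the corresponding column of either $\left(\begin{smallmatrix}\alpha&-\beta\\\beta&\alpha\end{smallmatrix}\right)$ or the identity. This Jacobian has norm at most $2$, and its symmetric part is at least $\alpha/2\ge e^{-b}/44$.

Since $|r_i|\ge e^{-b}/4$ and $G\preceq\Gamma/4$, Lemma~\ref{lem:huber} gives
\[
\sum_i|W_i-1|x_ix_i^\top\preceq21\cdot10^{-6}e^{-b}\,\Gamma .
\]
Therefore $\vartheta\mapsto\Gamma^{-1}\sum_iW_ix_iS(x_i^\top\vartheta)$ is $\mu$-strongly monotone and $3$-Lipschitz in the $\Gamma$-norm. Expanding the squared norm of one step gives the contraction factor. On $\cA$, the logits of the certified root lie in the rectangle, where $S=\sigma$. That root is therefore the fixed point.
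\end{proof}

\section{Discussion}

\subsection{Width Replaces Dimension}

Condition \eqref{eq:old} asks that every point of an error ellipsoid of radius $\sqrt d$ perturb the logits only slightly. Our condition asks this only of a Gaussian vector with the same covariance. Maximum likelihood cannot use the weaker condition, because its bias need not point in a random direction. Once the bias is removed, the dimension enters only through the Fisher geometry.

\subsection{Limitations and Future Directions}

\textbf{Large sets of contrasts.}
Corollary~\ref{cor:width} requires $\log|T|\lesssim\xi^{-2}$. Quadratic losses are covered separately, but we have not proved the width bound for every norm.

\textbf{Computation.}
The estimator with universal constants is defined by an exhaustive certificate. An efficient algorithm whose guarantees do not depend on $b$ remains to be found.

\textbf{Constants.}
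We have not optimized the constants, and we make no claim about performance at practical sample sizes. Theorem~\ref{thm:threshold} concerns the worst design, so particular designs may need less than $\xi^2\log n\le c$.

\textbf{Model assumptions.}
The replacement step needs centered residuals and a design independent of the labels. Misspecified models and adaptively chosen designs require further ideas.

\appendix

\section{Verification of the Certificate}\label{app:cert}

\begin{proof}[Proof of Lemma~\ref{lem:huber}]
We have $0\le\alpha_i\le M+1$, $\E\alpha_i\le20v_i/M$ and $\E\alpha_i^2\le Cv_i$. The matrix bound follows from \eqref{eq:bern}.

\medskip\noindent\textbf{Step 1: Deviations on the convex hull of the design.}
Let $\mathcal K=\operatorname{conv}\{\pm x_j:j\le n\}$. For $Q>0$, define
\[
D(Q)=\sup_{y\in\mathcal K}\Bigl|\sum_i(\alpha_i-\E\alpha_i)\frac{H(Qy_i)}Q\Bigr| .
\]
The function $t\mapsto H(Qt)/Q$ is $2$-Lipschitz and bounded by $|t|$. For $y\in\mathcal K$ we have $|y_i|\le\eps$ and $\sum_iv_iy_i^2\le\eps$. Let $\varsigma_i$ be independent uniform signs. Symmetrization, the contraction principle \citep[Theorem 4.12]{LT91} and Bernstein's inequality give
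\[
\E D(Q)\le8\,\E\max_j\Bigl|\sum_i\varsigma_i\alpha_i\,x_i^\top x_j\Bigr|\le C\sqrt{\eps\log n}.
\]
Talagrand's inequality \citep{KR05} states that a supremum $D$ of sums of independent centered terms, each bounded by $U$ and with total variance at most $s^2$, satisfies
\[
\Prob(D\ge2\E D+t)\le\exp\bigl(-c\min(t^2/s^2,\,t/U)\bigr).
\]
Here $U,s^2\le C\eps$. Let $Q_*\in[n^2,2n^2)$ be a power of two. With probability at least $1-e^{-c/\eps}$, we have $D(Q)\le1/M$ for all $Q\in\{1,2,4,\dots,Q_*\}$.

Since $0\le|t|-H(t)\le1/4$, every $Q>Q_*$ then satisfies
\[
D(Q)\le D(Q_*)+\frac{(M+1)n}{4Q_*}\le\frac2M ,
\]
because $n\ge4/\eps$ is large. Thus for every $Q\ge1$ there is $Q'\in[Q,2Q]$ with $D(Q')\le2/M$.

\medskip\noindent\textbf{Step 2: Decomposition.}
Let $u\in\R^d$ and $Q=\sum_iv_iH(u_i)$. By \eqref{eq:white}, $u=s+l$, where
\[
s=\sum_{i:|u_i|\le1}v_iu_ix_i,\qquad l=\sum_{i:|u_i|>1}v_iu_ix_i .
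\]
We have $|s|^2\le Q$ and $l\in Q\mathcal K$. If $Q<1$, then $|u_i|\le\sqrt\eps+\eps<1$ for all $i$, so $l=0$.

The inequality $H(t+t')\le4H(t)+4H(t')$ gives $\sum_iv_iH(l_i)\le8Q$. If $Q\ge1$, Step 1 therefore yields
\[
\sum_i\alpha_iH(l_i)\le\frac{20}M\cdot8Q+\frac2M\cdot2Q=\frac{164\,Q}M .
\]
In both cases, the matrix bound gives
\[
\sum_i\alpha_iH(u_i)\le4\sum_i\alpha_is_i^2+4\sum_i\alpha_iH(l_i)\le\frac{740\,Q}M .
\]
For complex $u$, apply this to $\Re u$ and $\Im u$. The constant grows by a factor of at most $8$.
\end{proof}

\section{Proofs of the Lower Bounds}\label{app:tight}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Assume \eqref{eq:white}, and draw $\theta'=\theta+u$ with $u\sim\mathcal N(0,I)$. Fix a smooth $\chi:\R\to[-2,2]$ that is the identity on $[-1,1]$ and has bounded first and second derivatives. Consider the modified model
\[
Y_i\sim\mathrm{Bernoulli}\bigl(\sigma(x_i^\top\theta+\chi(u_i))\bigr).
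\]
It agrees with the true model when $\theta'\in\mathcal U$, which has prior probability at least $1-e^{-c/\eps}$.

Write $\widetilde p_i$ for the modified success probability. The second derivative in $u_i$ of the negative log-likelihood of $Y_i$ is
\[
\widetilde p_i(1-\widetilde p_i)\chi'(u_i)^2-(Y_i-\widetilde p_i)\chi''(u_i)\le C|Y_i-p_i| .
\]
Given $u$, we have $\E|Y_i-p_i|\le Cv_i$. By \eqref{eq:bern}, with probability at least $1-e^{-c/\eps}$ the negative log-posterior has Hessian at most $L^2I$ everywhere, for a constant $L$.

Condition on such labels and on the value of $\widetilde\theta$. The posterior law of $\theta'-\widetilde\theta$ has a log-convex, and hence convex, density $f$ with respect to $\nu=\mathcal N(0,L^{-2}I)$. Let $f_s(y)=(f(y)+f(-y))/2$. The Gaussian correlation inequality \citep{Royen14} states that $\nu(K\cap K')\ge\nu(K)\nu(K')$ for closed symmetric convex sets. Applying it with $K'=\{f_s\le t\}$ gives
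\[
\int_Kf\,d\nu=\int_0^\infty\nu\bigl(K\cap\{f_s>t\}\bigr)\,dt\le\nu(K)\int_0^\infty\nu(f_s>t)\,dt=\nu(K).
\]
We may assume $w=w^*(T;\theta)>0$. Take $K=\{y:\sup_{a\in T}|a^\top y|\le w/(2L)\}$. The variable $X=\sup_{a\in T}|a^\top g|$ has mean $w$ and variance at most $\sup_{a\in T}|a|^2\le\pi w^2/2$. By the Paley--Zygmund inequality, $\nu(K^c)=\Prob(X>w/2)\ge1/11$. Subtracting the two exceptional probabilities leaves at least $1/12$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Let $k=2\lfloor(\log d)/32\rfloor$. Let the design consist of $k$ copies of each standard basis vector, so that $n=kd$. Take $a=(1/d,\dots,1/d)$. Since $\sigma'\ge1/6$ on $[0,1]$, we have $\xi^2\le6/k$ and $\|a\|_{G^{-1}}^2\le6/n$. For large $d$, this gives $\xi^2\log n\le100$.

Put $\tau=1/(5(k+1))$. Define laws $\nu_0$ and $\nu_1$ by giving the point $\frac12+j\tau$ mass $2^{-k}\binom{k+1}j$, for even and odd $j\in\{0,\dots,k+1\}$ respectively. Their difference is a finite difference of order $k+1$, so their first $k$ moments agree. Draw the $d$ success probabilities independently from $\nu_0$, or independently from $\nu_1$. The labels have the same law in both cases, and $\theta\in[0,1]^d$ in both cases.

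Let $\psi(p)=\log(p/(1-p))$. Since $k$ is even,
\[
\psi^{(k+1)}(p)=k!\bigl(p^{-k-1}+(1-p)^{-k-1}\bigr)\ge2^{k+2}k! .
\]
By the mean value theorem for finite differences, the means of $\psi$ under the two laws differ by at least
\[
4\,k!\,\tau^{k+1}\ge\frac4{k+1}(5e)^{-k-1}\ge e^{-4k}\ge d^{-1/4}.
\]
By Hoeffding's inequality, under either prior $a^\top\theta$ is within $d^{-1/4}/4$ of its mean, except with probability $2e^{-\sqrt d/8}$. Every estimator has the same law under the two priors. Under one of them, it therefore errs by at least $d^{-1/4}/4\ge n^{-1/4}/4$ with probability at least $\frac12-2e^{-\sqrt d/8}\ge\frac13$.
\end{proof}

\end{document}
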